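\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\title{Sharp H\"older exponents of the solution map to an analytic boundary control problem with crossing mixed control-state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a parametric semilinear elliptic boundary control problem in the plane with finitely many mixed constraints whose active sets may meet. We assume analytic unperturbed data, a connected boundary, the usual monotonicity and second-order sufficient conditions, and pointwise independence of the state-control gradients of the active constraints. We prove that the solution map is H\"older continuous at the reference parameter with exponent $2/3$ in the $L^2$-norm and $1/2$ in the $L^\infty$-norm of the control. Both exponents are optimal. If all constraints are inactive at some point, the $L^2$-exponent is $1$ or $2n/(2n+1)$ with an explicit integer $n$. The latter value is exact when the parameter acts nondegenerately, while Lipschitz perturbations give exponent $1$. If three constraints are active at a single point, every exponent above $1/2$ can fail.

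\medskip
\noindent{\bf Key words.} Solution stability $\cdot$ Sharp H\"older exponent $\cdot$ Boundary control $\cdot$ Mixed control-state constraints $\cdot$ Unique continuation.

\medskip
\noindent{\bf AMS Subject Classifications.} 49K40 $\cdot$ 49K20 $\cdot$ 90C31

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be the domain bounded by a real analytic Jordan curve $\Gamma$. To a parameter $\lambda\in L^\infty(\Gamma)$ we associate the problem $(P(\lambda))$ of finding a control $u\in L^2(\Gamma)$ and a state $y\in W^{1,4}(\Omega)$ which minimize
\begin{equation}\label{P1}
J(y,u,\lambda)=\int_\Omega L(x,y)\,dx+\int_\Gamma\Big(\ell(x,y,\lambda)+\alpha(\lambda)u+\frac12\beta(\lambda)u^2\Big)d\Gamma
\end{equation}
subject to
\begin{align}
&Ay+h(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y+k(x,y,\lambda)=u\ \text{ on }\Gamma,\label{P2}\\
&g_i(x,y,\lambda)+u\le0\ \text{ a.e. on }\Gamma,\quad i=1,\dots,m.\label{P3}
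\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)+a_0y$ is elliptic and $\partial_\nu$ is its conormal derivative. This is the problem of Son and Dao \cite{SD}, written with both an interior and a boundary nonlinearity. We fix a parameter $\bar\lambda$ and a local solution $(\bar y,\bar u)$ of $(P(\bar\lambda))$. We ask for the largest power of $\|\lambda-\bar\lambda\|$ that bounds the distance from $\bar u$ to the nearby solutions of $(P(\lambda))$. This power determines how errors in the data pass to the optimal control.

In finite dimensions, the Mangasarian--Fromovitz condition and the second-order sufficient condition for all multipliers give the exponent $1$ (see \cite{Rob}). In Banach spaces the general theory gives $1/2$ (see \cite{BS}). For elliptic control problems the exponent $1$ is known for control constraints \cite{MT}, and for a control constraint together with a mixed constraint when their active sets are separated \cite{AGMR,GW}. Kien et al.\ \cite{Kien} obtained H\"older estimates in $L^2$ and $L^\infty$ for a distributed problem with two constraints. The closest work is \cite{SD}, where the exponent $1/2$ is proved in $L^2(\Gamma)$ for any $m$. It is also proved there in $L^\infty(\Gamma)$ under a separation hypothesis: at almost every $x$, one of the numbers $g_i(x,\bar y(x),\bar\lambda(x))$ exceeds all the others by a fixed amount. For continuous data on a connected boundary, the same index must then be the largest everywhere. Thus the hypothesis excludes every solution that passes from one constraint to another.

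In this paper we treat such solutions for analytic data. We use the second-order condition of \cite{SD}. In place of separation we ask only that the $(y,u)$-gradients of the active constraints be independent at each point, so the constraints may cross or touch along the solution to any order. We prove that
\[
\|u-\bar u\|_{L^2(\Gamma)}\le C\|\lambda-\bar\lambda\|_{L^\infty(\Gamma)}^{2/3},\qquad
\|u-\bar u\|_{L^\infty(\Gamma)}\le C\|\lambda-\bar\lambda\|_{L^\infty(\Gamma)}^{1/2},
\]
and that neither exponent can be increased. When all constraints are inactive at some point of $\Gamma$, we compute an $L^2$-exponent for each individual problem. It belongs to the list
\[
\tfrac23,\ \tfrac45,\ \tfrac67,\ \dots,\ 1,
\]
and a value below $1$ is exact if the parameter moves the two relevant constraints relative to each other. For these problems we also obtain a Lipschitz estimate with respect to the Lipschitz norm of $\lambda-\bar\lambda$. The number of constraints that meet is decisive: with three active constraints at a single point, the $L^2$-exponent can be arbitrarily close to $1/2$. As in \cite{SD}, all estimates compare a perturbed solution with the reference one.

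Let us indicate the mechanism. If two constraints cross with contact of order $N$, a perturbation of size $\delta$ could exchange them on an arc of length $\delta^{1/N}$. This suggests an exponent tending to $1/2$ as $N\to\infty$. However, the exchange creates a source in the adjoint equation which has one sign on each side of the crossing. Its first moment can be recovered from the control on any inactive arc, and this gives a bound whose exponent does not involve $N$. Analyticity is used to list the possible contacts.

Several tools are classical. Our local lemma is a boundary version of the Hartman--Wintner theorem \cite{HW}, proved with truncated kernels as in Sawyer \cite{Saw}. The comparison with a Cauchy--Kovalevskaya solution is familiar from the Signorini problem with an analytic obstacle (cf.\ \cite{Lewy}), and the Runge approximation argument goes back to Lax \cite{Lax}. An exponent $2/3$ also occurs in Dontchev and Hager \cite{DH}, for a different reason: it is obtained there in $L^\infty$ by interpolation from a Lipschitz estimate in $L^2$.

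Section 2 contains the assumptions and the results. The main theorem is proved in Section 3, and its sharpness in Section 4.

\section{Assumptions and the main result}

We write $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$, $C^{0,0}(\Gamma):=L^\infty(\Gamma)$ and $t^\pm:=\max\{\pm t,0\}$. Brackets denote evaluation along the reference solution, for instance $g_{iy}[x]=g_{iy}(x,\bar y(x),\bar\lambda(x))$. By $\mathcal S_R(\lambda)$ we denote the set of minimizers of $J(\cdot,\cdot,\lambda)$ among the feasible couples with $\|u-\bar u\|_2<R$. We impose the following assumptions.

\begin{enumerate}
\item[(A1)] $\Gamma$ is connected and real analytic. The functions $a_{ij},a_0$ on $\bar\Omega$; $L,h$ on $\bar\Omega\times\mathbb R$; $\ell,k,g_i$ on $\Gamma\times\mathbb R^2$; $\alpha,\beta$ on $\mathbb R$; and $\bar\lambda$ on $\Gamma$ are real analytic. The matrix $(a_{ij})$ is symmetric and positive definite on $\bar\Omega$.
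\item[(A2)] $\beta(\bar\lambda)>0$ on $\Gamma$.
\item[(A3)] $a_0\ge0$ and $h_y\ge0$. There is a constant $\kappa\ge0$, positive if $a_0\equiv0$, such that $k_y\ge\kappa$ and $k_y[x]+g_{iy}[x]\ge\kappa$ for all $x\in\Gamma$ and all $i$.
\end{enumerate}

The perturbed parameter $\lambda$ is only assumed to be bounded. Equation \eqref{P2} has a unique solution $y\in W^{1,4}(\Omega)\subset C^{0,1/2}(\bar\Omega)$, which depends smoothly on $(u,\lambda)$; see \cite{Tro} and \eqref{E1} below.

\begin{definition}
A feasible couple $(y,u)$ is a stationary point of $(P(\lambda))$ if there are Lagrange multipliers $\vartheta\in H^1(\Omega)$ and $e_1,\dots,e_m\in L^2(\Gamma)$ such that, with all functions evaluated at $(x,y,\lambda)$,
\begin{align}
&A\vartheta+h_y\vartheta=-L_y\ \text{ in }\Omega,\qquad \partial_\nu\vartheta+k_y\vartheta=-\ell_y-\sum_ig_{iy}e_i\ \text{ on }\Gamma,\label{adj}\\
&\sum_ie_i=\vartheta-\alpha-\beta u,\qquad e_i\ge0,\qquad e_i(g_i+u)=0\ \text{ a.e. on }\Gamma.\label{sta}
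\end{align}
\end{definition}

\begin{definition}
A couple $(z,w)\in W^{1,4}(\Omega)\times L^2(\Gamma)$ is a critical direction if $Az+h_y[\cdot]z=0$, $\partial_\nu z+k_y[\cdot]z=w$, $\nabla_{(y,u)}J(\bar y,\bar u,\bar\lambda)(z,w)\le0$, and $g_{iy}[\cdot]z+w\le0$ a.e.\ on $\{g_i[\cdot]+\bar u=0\}$ for each $i$.
\end{definition}

\begin{enumerate}
\item[(A4)] $(\bar y,\bar u)$ has multipliers $(\bar\vartheta,\bar e)$ such that, for all critical $(z,w)\ne0$,
\begin{align*}
Q(z,w):={}&\int_\Omega\big(L_{yy}[x]+\bar\vartheta h_{yy}[x]\big)z^2+\int_\Gamma\beta(\bar\lambda)w^2\\
&+\int_\Gamma\Big(\ell_{yy}[x]+\bar\vartheta k_{yy}[x]+\sum_i\bar e_ig_{iyy}[x]\Big)z^2>0 .
\end{align*}
\end{enumerate}

For a stationary point with $\lambda$ near $\bar\lambda$ we put
\[
g=\max_ig_i,\qquad v=u+g,\qquad \xi=\sum_ie_i,\qquad \chi=\vartheta-\alpha+\beta g .
\]
Then $\chi=\xi+\beta v$, $\xi\ge0\ge v$ and $\xi v=0$. This gives the projection formula of \cite{SD} in the form
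\begin{equation}\label{proj}
\xi=\chi^+,\qquad \beta v=-\chi^- .
\end{equation}
In particular $\bar u,\bar\xi\in C^{0,1/2}(\Gamma)$, and $\bar y\in C^{1,1/2}(\bar\Omega)$ by Schauder's estimate. We say that constraint $i$ is \emph{active} at $x$ if $g_i[x]+\bar u(x)=0$, and that $x$ is an \emph{inactive point} if no constraint is active there. The closed set of points with at least two active constraints is denoted by $\Sigma$.

\begin{enumerate}
\item[(A5)] At each $x\in\Gamma$ the vectors $(g_{iy}[x],1)$ of the active constraints are linearly independent.
\end{enumerate}

Thus at most two constraints are active at a point, and their $y$-derivatives differ. This can often be checked without knowing the solution. It always holds for a control bound $u\le a$ combined with a Lavrentiev constraint $\gamma u+y\le b$, $\gamma>0$.

Near a point $x_0\in\Sigma$ we relabel the two active constraints as $1$ and $2$, so that $g_{1y}[x_0]<g_{2y}[x_0]$. We put $d=g_1[\cdot]-g_2[\cdot]$, and we let $t$ be an analytic coordinate on $\Gamma$ vanishing at $x_0$.

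\begin{definition}\label{types}
An isolated point $x_0$ of $\Sigma$ is regular if, for some neighborhood $V$ of $x_0$ and some $C$,
\[
\int_{V\cap\{|d|\le\tau\}}\bar\xi\le C\tau\qquad\text{for all }\tau>0 .
\]
It is a tangency of index $n\ge1$ if, for an integer $N\ge2n$ and numbers $b>0$, $b'\neq0$,
\[
\bar\xi=(b+o(1))\,t^{2n-2},\qquad d=(b'+o(1))\,t^N\qquad\text{as }t\to0 .
\]
A tangency is crossing if $N$ is odd, and touching if $N$ is even.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Suppose that (A1)--(A5) hold. There are $R_0,\delta_0,C>0$ such that, for $\|\lambda-\bar\lambda\|_\infty<\delta_0$, the set $\mathcal S_{R_0}(\lambda)$ is nonempty and consists of stationary points. Moreover, the following assertions hold for every stationary point $(y,u)$ of $(P(\lambda))$ with $\|u-\bar u\|_2<R_0$.

\smallskip\noindent
(i) One has
\[
\|y-\bar y\|_{W^{1,4}(\Omega)}+\|u-\bar u\|_2\le C\|\lambda-\bar\lambda\|_\infty^{2/3},\qquad \|u-\bar u\|_\infty\le C\|\lambda-\bar\lambda\|_\infty^{1/2}.
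\]
(ii) Assume that there is an inactive point. Then $(\bar\vartheta,\bar e)$ is unique, $\Sigma$ is finite, and each point of $\Sigma$ is regular or a tangency. Let $n$ be the least index of a crossing tangency, with $n=\infty$ if there is none. For $0\le s\le1$ and $\lambda\in C^{0,s}(\Gamma)$,
\begin{equation}\label{upper}
\|y-\bar y\|_{W^{1,4}(\Omega)}+\|u-\bar u\|_2\le C_s\|\lambda-\bar\lambda\|_{C^{0,s}(\Gamma)}^{\frac{2n}{2n+1-s}},
\end{equation}
where the exponent is $1$ if $n=\infty$. If $\bar\xi>0$ on $\Sigma$, the same bound holds for $\|u-\bar u\|_\infty$.

\smallskip\noindent
(iii) In the situation of (ii), let $n<\infty$ and let $g_{1\lambda}[x_0]\neq g_{2\lambda}[x_0]$ at some crossing tangency $x_0$ of index $n$. Then the exponent in \eqref{upper} is exact for every $s$. Namely, there are smooth parameters $\lambda\ne\bar\lambda$, arbitrarily close to $\bar\lambda$ in $C^{0,1}(\Gamma)$, for which
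\[
\|u-\bar u\|_2\ge C^{-1}\|\lambda-\bar\lambda\|_{C^{0,s}(\Gamma)}^{\frac{2n}{2n+1-s}} .
\]
\end{theorem}

The exponent does not depend on the order $N$ of the crossing tangencies, and it equals $1$ for $s=1$. The next theorem shows that Theorem \ref{main} is sharp.

\begin{theorem}\label{sharp}
There are strongly convex linear-quadratic problems on the unit disc, with trigonometric polynomial data and $\bar\lambda=0$, whose optimal controls $u_\lambda$ have the following properties.

\smallskip\noindent
(a) For each $n\ge1$, a problem with $m=2$ satisfies all assumptions of Theorem \ref{main}(iii) with this $n$. So every exponent $2n/(2n+1)$ occurs.

\smallskip\noindent
(b) A problem with $m=2$ satisfies (A1)--(A5), has no inactive point, and has $\|u_\lambda-\bar u\|_\infty\ge C^{-1}\lambda^{1/2}$ for all small constant parameters $\lambda>0$.

\smallskip\noindent
(c) For each $N\ge2$, a problem with $m=3$ satisfies (A1)--(A4), violates (A5) at exactly one point, and has $\|u_\lambda-\bar u\|_2\ge C^{-1}\|\lambda\|_\infty^{\frac12+\frac1{2N}}$ along a family of nonzero parameters $\lambda\to0$.
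\end{theorem}

\section{Proof of the main result}

The proof consists of a sequence of lemmas. We write $X\lesssim Y$ for $X\le CY$ with $C$ independent of the perturbation, and $X\asymp Y$ if also $Y\lesssim X$. Put
\[
\cA z=Az+h_y[\cdot]z,\qquad Bz=\partial_\nu z+k_y[\cdot]z .
\]
We recall some standard linear theory. Let $c$ range over a bounded subset of $L^\infty(\Gamma)$, with $k_y[\cdot]+c\ge\kappa$. The problem $\cA z=F$, $Bz+cz=\phi$ is uniformly coercive, and
\begin{equation}\label{E1}
\|z\|_{W^{1,2q}(\Omega)}\le C_q\big(\|F\|_{L^2(\Omega)}+\|\phi\|_q\big),\qquad1<q<\infty .
\end{equation}
This bounds $z$ in $C^{0,1-1/q}(\bar\Omega)$. Local versions follow by cutting off. For $F=0$ we write $z=\cG_c\phi$. The kernel of $\cG_c$ is symmetric on $\Gamma\times\Gamma$. By comparison with constant Robin coefficients and Hopf's lemma,
\begin{equation}\label{E2}
1\lesssim\cG_c(x,x')\lesssim1+\big|\log|x-x'|\big|,\qquad x\in\bar\Omega,\ x'\in\Gamma .
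\end{equation}

Near $x_0\in\Gamma$ we use analytic isothermal coordinates for $(a_{ij})^{-1}$ and straighten $\Gamma$ conformally. Then $\Omega$ is locally the half-disc $\mathbb D_+=\{|\zeta|<1,\ \im\zeta>0\}$, with boundary coordinate $t=\re\zeta$. For $z^\sharp=(\det a_{ij})^{1/4}z$ one has
\begin{equation}\label{chart}
\Delta z^\sharp=-\gamma_1Az+\gamma_2z,\qquad-\partial_2z^\sharp=\gamma_3\partial_\nu z+\gamma_4z,
\end{equation}
with analytic $\gamma_j$ and $\gamma_1,\gamma_3>0$.

\begin{lemma}\label{local}
Let $W\in H^1(\mathbb D_+)\cap C(\overline{\mathbb D}_+)$ be a real vector-valued weak solution of $\Delta W=F$ in $\mathbb D_+$, $\partial_2W=q$ on $(-1,1)$, with $F,q$ bounded.

(a) Let $N\ge0$ be an integer, $|W|\le K$, $|F|\le K|\zeta|^{N-3/2}$ and $|q|\le K|t|^{N-1/2}$. Then $|W-\re P|\le C_NK|\zeta|^{N+1/2}$ for a polynomial $P(\zeta)$ of degree at most $N$ whose coefficients are real and bounded by $C_NK$.

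(b) If $|F|\le K|W|$ and $|q|\le K|W|$, then either $W=0$ near $0$, or $W=b\re\zeta^a+O(|\zeta|^{a+1/2})$ for an integer $a\ge0$ and a vector $b\ne0$.
\end{lemma}

\begin{proof}
The even extension of $W$ satisfies $\Delta W=\mathfrak m:=F\,dx+2q\,dt$ in the unit disc. Put
\[
E_N(\tau)=\log|1-\tau|+\re\sum_{j=1}^N\frac{\tau^j}j,\qquad\Lambda(r)=1+\log^+\frac1{|1-r|}.
\]
For all $N$ we have
\begin{equation}\label{ker}
|E_N(\tau)|\le2|\tau|^{N+1}\Lambda(|\tau|).
\end{equation}
For $|\tau|<1$ this follows from the power series. For $|\tau|>1$ we use $|\log|1-\tau||\le|\tau|\Lambda(|\tau|)$ and the rearrangement inequality $\sum_{j\le N}|\tau|^{j-N-1}/j\le\sum_{j\le N}|\tau|^{-j}/j\le\Lambda(|\tau|)$. Also $|E_N(\tau)|\le C_N|\tau|^{N+1/4}$ for $|\tau|\ge2$.

(a) The image of $|\mathfrak m|$ under $\eta\mapsto|\eta|=\rho$ has density at most $CK\rho^{N-1/2}$. Hence $U(\zeta)=\frac1{2\pi}\int E_N(\zeta/\eta)\,d\mathfrak m(\eta)$ satisfies $|U|\le C_NK|\zeta|^{N+1/2}$. The even function $W-U$ is bounded and harmonic in the punctured disc, and so in the disc. Its Taylor expansion gives $P$.

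(b) If $W=O(|\zeta|^{N-1/2})$, which is true for $N=0$, then (a) gives $W=b\re\zeta^N+O(|\zeta|^{N+1/2})$. By induction, either the asserted expansion holds or $W$ vanishes to infinite order at $0$.

In the second case, let $W_0$ be the product of $W$ with a radial cut-off function supported in $|\zeta|<r_0$ and equal to $1$ on $|\zeta|\le r_0/2$. Then
\[
W_0(\zeta)=\frac1{2\pi}\int E_N(\zeta/\eta)\,d(\Delta W_0)(\eta),
\]
because the difference of the two sides is a polynomial of degree at most $N$ which is $O(|\zeta|^{N+1})$. The terms of $\Delta W_0$ containing derivatives of the cut-off belong to $L^2$ and vanish for $|\eta|<r_0/2$. Moreover $\int_0^{r_0}\Lambda(r/\rho)^2d\rho\le Cr_0$ for all $r>0$. By \eqref{ker}, the finite number $M_N=\sup|\zeta|^{-N-1}|W_0|$ therefore satisfies
\[
M_N\le CKr_0M_N+C(W,r_0)(r_0/2)^{-N-1},
\]
with constants independent of $N$. We take $CKr_0\le1/2$ and let $N\to\infty$. This gives $W=0$ for $|\zeta|<r_0/2$.
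\end{proof}

We record a consequence. Suppose that near $x_0\in\Gamma$ we have $|z|+|Az|\le K$ and $|\partial_\nu z-q_0|\le K|t|^{1/2}$, where $q_0$ is a constant with $|q_0|\le K$. Then, on $\Gamma$ and uniformly in $x_0$,
\begin{equation}\label{point}
|z(t)-z(0)-z't|\lesssim K|t|^{3/2}\qquad\text{for a number $z'$ with }|z'|\lesssim K .
\end{equation}
Indeed, the local $C^{0,1/2}$-norm of $z$ is $O(K)$. So part (a) with $N=1$ applies to $z^\sharp$ minus a multiple of $\im\zeta$.

\begin{lemma}\label{structure}
Either $\Sigma=\Gamma$, or $\Sigma$ is finite and each of its points is regular or a tangency.
\end{lemma}

\begin{proof}
Let $x_0\in\Sigma$. By (A5) there are analytic functions $\psi,u^*$ near $x_0$ on $\Gamma$ with $\psi(x_0)=\bar y(x_0)$ and
\[
g_1(x,\psi,\bar\lambda)=g_2(x,\psi,\bar\lambda)=-u^* .
\]
The Cauchy--Kovalevskaya theorem gives analytic functions $y^*,\vartheta^*$ near $x_0$ which solve \eqref{P2} and \eqref{adj} with $\lambda=\bar\lambda$, $u=u^*$, $e=0$, and have the boundary values
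\[
y^*=\psi,\qquad\vartheta^*=\alpha(\bar\lambda)+\beta(\bar\lambda)u^* .
\]
Put $w_1=\bar y-y^*$ and $w_2=\bar\vartheta-\vartheta^*$. On $\Gamma$, the function $d$ is $w_1$ times a continuous nonvanishing factor, and $g[\cdot]+u^*=O(|w_1|)$. Hence $\bar\chi=w_2+O(|w_1|)$. Subtracting the equations, we get
\begin{equation}\label{w}
\begin{aligned}
Aw_1&=O(|w_1|),&\partial_\nu w_1&=\bar v+O(|w_1|),\\
Aw_2&=O(|w_1|+|w_2|),\quad&\partial_\nu w_2&=O(|w_1|+|w_2|+\bar\xi).
\end{aligned}
\end{equation}
By \eqref{proj}, $|\bar v|+\bar\xi\lesssim|w_1|+|w_2|$. So Lemma \ref{local}(b) applies to $W=(w_1^\sharp,w_2^\sharp)$. If $W=0$ near $x_0$, then $x_0$ is interior to $\Sigma$. Otherwise $W=(b_1,b_2)\re\zeta^a+O(|\zeta|^{a+1/2})$, and $\bar\xi=O(|t|^a)$. In this case $x_0$ is isolated and regular as soon as
\begin{equation}\label{reg}
|d|\gtrsim|t|^{a+1}.
\end{equation}
This holds if $b_1\ne0$. Let $b_1=0$. Then $\bar\chi=bt^a+O(|t|^{a+1/2})$ with $b\neq0$, and there are three cases.

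\emph{Case 1: $a$ is odd.} By \eqref{proj} and \eqref{w}, $\partial_2w_1^\sharp=q_\pm t^a+O(|t|^{a+1/2})$ for $\pm t>0$, where exactly one of $q_\pm$ is zero. There are real numbers $q',q''$ such that the harmonic function $H=\re\big(\zeta^{a+1}(q'\log\zeta+iq'')\big)$ has $\partial_2H=q_\pm t^a$. Here $q'\ne0$ because $q_+\ne q_-$. We apply Lemma \ref{local}(a) with $N=a+1$ to $w_1^\sharp-H$, which is $O(|\zeta|^{a+1/2})$. This gives $w_1^\sharp=q't^{a+1}\log|t|+O(|t|^{a+1})$ on $\Gamma$, and \eqref{reg} follows.

\emph{Case 2: $a$ is even and $b<0$.} All nearby points other than $x_0$ are inactive. So $x_0$ is isolated and regular.

\emph{Case 3: $a$ is even and $b>0$.} Now $\bar v=0$ near $x_0$, so Lemma \ref{local}(b) applies to $w_1^\sharp$ alone. If $w_1=0$ near $x_0$, then $x_0$ is interior to $\Sigma$. Otherwise $d=(b'+o(1))t^N$ with $b'\neq0$ and $N\ge a+1$. For $N=a+1$ we have \eqref{reg}. For $N\ge a+2$ the point is a tangency of index $(a+2)/2$.

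Thus the set of non-isolated points of $\Sigma$ is both open and closed in $\Gamma$. Since $\Gamma$ is connected, the lemma follows.
\end{proof}

From now on $(y,u)$ is feasible for $(P(\lambda))$. A tilde denotes the difference from the reference value, as in $\tilde y=y-\bar y$. We put
\[
\delta=\|\lambda-\bar\lambda\|_\infty,\quad\eps=\delta+\|\tilde u\|_2,\quad G_i=g_i(\cdot,y,\lambda)+u,\quad D_1=\sum_i\int_\Gamma\bar e_i|G_i| .
\]
The number $\eps$ is always assumed small, and $o(1)$ refers to $\eps\to0$. We have $\|\tilde y\|_{W^{1,4}(\Omega)}\lesssim\eps$. Writing the weak form of \eqref{P2} as $H(y,u,\lambda)=0$, we define the Lagrangian $\mathcal L=J+\langle\vartheta,H\rangle+\sum_i\int_\Gamma e_iG_i$.

The next two lemmas do not use (A5). The first is the usual compactness argument (cf.\ \cite[Lemma 3.2]{SD}).

\begin{lemma}\label{coer}
(a) There is $C>0$ such that $Q(\tilde y,\tilde u)+\frac12D_1+C\delta\eps\ge C^{-1}\eps^2$.

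(b) For every small $R_0>0$ and all sufficiently small $\delta$, the set $\mathcal S_{R_0}(\lambda)$ is nonempty and consists of stationary points with $\eps^2\lesssim\delta$.
\end{lemma}

\begin{proof}
(a) Otherwise there is a sequence with $\eps\to0$ whose $j$th term satisfies $Q+\frac12D_1+j\delta\eps<\eps^2/j$. Since $|Q|\lesssim\eps^2$, we get $\delta=o(\eps)$ and $D_1\lesssim\eps^2$. Along a subsequence, $\tilde u/\eps\rightharpoonup w$ in $L^2(\Gamma)$ and $\tilde y/\eps\to z$ uniformly, where $\cA z=0$ and $Bz=w$.

Also $\tilde G_i/\eps\rightharpoonup g_{iy}[\cdot]z+w$, so this limit is nonpositive where constraint $i$ is active. Moreover,
\[
\nabla_{(y,u)}J(\bar y,\bar u,\bar\lambda)(z,w)=-\sum_i\int_\Gamma\bar e_i(g_{iy}[\cdot]z+w)=\lim D_1/\eps=0 .
\]
Thus $(z,w)$ is critical. Weak lower semicontinuity gives $Q(z,w)\le0$, so $(z,w)=0$ by (A4). As $\|\tilde u\|_2/\eps\to1$, we get $\liminf Q(\tilde y,\tilde u)/\eps^2\ge\min\beta(\bar\lambda)>0$, a contradiction.

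(b) A Taylor expansion of $\mathcal L$ with the multipliers $(\bar\vartheta,\bar e)$, together with (a), gives
\begin{equation}\label{growth}
J(y,u,\lambda)-J(\bar y,\bar u,\bar\lambda)=\tfrac12Q(\tilde y,\tilde u)+D_1+O(\delta+\eps^3)\ge C^{-1}\eps^2-C\delta .
\end{equation}
Let $\cA z_0=0$, $\partial_\nu z_0+\kappa z_0=-1$ and $u_0=Bz_0$. Then $z_0\le0$, so $u_0+g_{iy}[\cdot]z_0\le-1$ by (A3). Hence, for a large fixed $K$, the control $\bar u+K\delta u_0$ is feasible and has cost $J(\bar y,\bar u,\bar\lambda)+O(\delta)$. The direct method gives minimizers over $\|\tilde u\|_2\le R_0$. By \eqref{growth} they satisfy $\eps^2\lesssim\delta$, so they lie in the open ball.

At such a minimizer, the derivatives of the $G_i$, as functions of the control, are at most $-1/2$ in the direction $u_0$. For any $\phi\in L^2(\Gamma)$ they are therefore at most $-|\phi|$ in the direction $-|\phi|+K'u_0$ with $K'$ large. So Robinson's constraint qualification holds in $L^2(\Gamma)^m$, and multipliers exist by \cite[Theorem 3.9]{BS}.
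\end{proof}

Now let $(y,u)$ be stationary, with any multipliers $(\vartheta,e)$. Write $e_i=\theta_i\xi$, where $\theta(x)$ is a measurable probability vector supported on the indices that maximize $g_i(x,y,\lambda)$. Define $\bar\theta$ likewise. Put
\begin{gather*}
p=\vartheta-\bar\vartheta,\qquad\hat\chi=\bar\chi+p,\qquad\mu=\min\{\xi,\bar\xi\}\,|\tilde\theta|,\\
b_i=(k+g_i)(\cdot,\bar y,\lambda)-(k+g_i)[\cdot],\qquad\Pi=\sum_i\int_\Gamma\tilde e_ib_i,\\
D=\sum_i\int_\Gamma\tilde e_i\tilde G_i=\sum_i\int_\Gamma\big(\bar e_i|G_i|+e_i|\bar G_i|\big)\ge D_1 .
\end{gather*}

\begin{lemma}\label{basic}
The norms $\|\vartheta\|_{C^{0,1/2}(\bar\Omega)}$, $\|e_i\|_\infty$ and $\|u\|_\infty$ are uniformly bounded, and
\begin{equation}\label{ptw}
\chi=\hat\chi+O(\eps),\qquad\tilde u=\tilde v+O(\eps),\qquad|\tilde u|+|\tilde\xi|\lesssim|p|+\eps\quad\text{a.e. on }\Gamma.
\end{equation}
Moreover:

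(a) If $\cA z=0$, then $\big|\sum_i\int_\Gamma\tilde e_i(Bz+g_{iy}[\cdot]z)\big|\lesssim\eps\|Bz\|_2$.

(b) $\|\tilde e\|_1+\|p\|_2+\|p\|_{L^2(\Omega)}\lesssim\eps+\|\mu\|_1$.

(c) $\eps^2+D\lesssim\delta\eps+|\Pi|+\eps^2\|\mu\|_1$.

(d) If $\hat\chi(x_0)\le0$, then near $x_0$ one has $|\vartheta(t)-\vartheta(0)-\vartheta't|\lesssim|t|^{3/2}+\eps$ for a number $\vartheta'=O(1)$, uniformly in $x_0$.
\end{lemma}

\begin{proof}
By \eqref{sta}, the boundary condition in \eqref{adj} reads
\[
\partial_\nu\vartheta+\Big(k_y+\sum_i\theta_ig_{iy}\Big)\vartheta=-\ell_y+\sum_i\theta_ig_{iy}(\alpha+\beta u).
\]
The coefficients of the adjoint problem differ by $O(\eps)$ from ones allowed in \eqref{E1}. This bounds $\vartheta$, and \eqref{proj} gives the other bounds and \eqref{ptw}. Subtracting the two optimality systems yields
\begin{equation}\label{peq}
\cA p=O(\eps),\qquad Bp=-\sum_ig_{iy}[\cdot]\tilde e_i+O(\eps),\qquad\tilde\xi=p+O(|\tilde u|+\eps).
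\end{equation}

(a) Insert \eqref{peq} in Green's formula $\int_\Gamma(pBz-zBp)=\int_\Omega z\cA p$, and use $\|z\|_{C(\bar\Omega)}\lesssim\|Bz\|_2$.

(b) We have $\tilde e=\theta^*\tilde\xi+\min\{\xi,\bar\xi\}\tilde\theta$, where $\theta^*=\theta$ on $\{\xi\ge\bar\xi\}$ and $\theta^*=\bar\theta$ elsewhere. With $c=\sum_i\theta_i^*g_{iy}[\cdot]$, we obtain $Bp+cp=O(\mu+|\tilde u|+\eps)$. Now use \eqref{E1} and \eqref{E2}.

(c) The derivative of $\mathcal L$ at $(y,u,\lambda,\vartheta,e)$ in the direction $(\tilde y,\tilde u)$ is zero. Split $(\vartheta,e)=(\bar\vartheta,\bar e)+(p,\tilde e)$. The cost and the reference multipliers contribute $Q(\tilde y,\tilde u)+O(\delta\eps+\eps^3)$.

Let $b_0=k(\cdot,\bar y,\lambda)-k[\cdot]$. Up to terms which are pointwise $O(\eps^2)$, the derivative of $H$ is the boundary function $-b_0$, and the derivative of $G_i$ is $\tilde G_i-(b_i-b_0)$. By \eqref{peq}, $\int_\Gamma pb_0=\int_\Gamma\tilde\xi b_0+O(\delta\eps)$. Using (b), we arrive at
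\[
Q(\tilde y,\tilde u)+D=\Pi+O\big(\delta\eps+\eps^3+\eps^2\|\mu\|_1\big).
\]
Lemma \ref{coer}(a) now gives (c).

(d) Since $\hat\chi$ is bounded in $C^{0,1/2}(\Gamma)$, we have $\xi\lesssim|t|^{1/2}+\eps$. Thus $B\vartheta=-\ell_y[\cdot]+O(|t|^{1/2})+\phi$ with $\|\phi\|_\infty\lesssim\eps$. Apply \eqref{point} to $\vartheta-\cG_0\phi$.
\end{proof}

We first treat the case in which some constraint is active at every point. It includes the case $\Sigma=\Gamma$.

\begin{lemma}\label{allactive}
If there is no inactive point, then $\eps\lesssim\delta^{3/4}$ and $\|\tilde u\|_\infty\lesssim\delta^{1/2}$.
\end{lemma}

\begin{proof}
Here $\bar v=0$. We have $g(\cdot,y,\bar\lambda)-g[\cdot]=c\tilde y+O(\eps^2)$ with $c(x)$ in the convex hull of the numbers $g_{iy}[x]$. Substituting $u=v-g$ in \eqref{P2} gives $\tilde y=\cG_cv+O(\delta+\eps^2)$. Put $M=\|v\|_1$. Since $v\le0$, we deduce from \eqref{E1} and \eqref{E2} that
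\begin{equation}\label{down}
\eps\lesssim\delta+\|v\|_2,\qquad\tilde y\le-C^{-1}M+C(\delta+\eps^2).
\end{equation}

We claim that $M\lesssim\delta+\eps^2$. Suppose that $M\ge K(\delta+\eps^2)$ with $K$ large, and consider a point where $\mu>0$. Every index $i$ in the support of $\theta$ or $\bar\theta$ has $|\bar G_i|\lesssim\eps$ there. By (A5) and compactness there are exactly two such indices $i,j$, and $|g_{iy}[x]-g_{jy}[x]|\gtrsim1$. By \eqref{down}, $|\tilde G_i-\tilde G_j|\gtrsim M$. The integrand of $D$ at this point is at least
\[
\min\{\xi,\bar\xi\}\sum_l\big(\bar\theta_l|G_l|+\theta_l|\bar G_l|\big)=\min\{\xi,\bar\xi\}\,|\tilde\theta_i|\,|\tilde G_i-\tilde G_j|\gtrsim M\mu .
\]
So $D\gtrsim K(\delta+\eps^2)\|\mu\|_1$. By Lemma \ref{basic}(b), $|\Pi|\lesssim\delta(\eps+\|\mu\|_1)$. For large $K$ the terms containing $\mu$ in Lemma \ref{basic}(c) are therefore absorbed by $D$. We get $\eps\lesssim\delta$, whence $M\lesssim\delta$. This proves the claim.

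Let $\eta=\max\hat\chi^-$. The function $\hat\chi-\vartheta=-\alpha(\bar\lambda)+\beta(\bar\lambda)g[\cdot]$ is Lipschitz. If $\eta>0$, Lemma \ref{basic}(d) at a minimum point of $\hat\chi$ gives $\chi\le-\eta+C(|t|+\eps)$. Hence $\eta\lesssim\eps$ or $\eta^2\lesssim M$. It follows that $\|v\|_\infty\lesssim(\delta+\eps^2)^{1/2}$. By \eqref{down},
\[
\eps^2\lesssim\delta^2+M\|v\|_\infty\lesssim(\delta+\eps^2)^{3/2}.
\]
Both assertions follow.
\end{proof}

Suppose now that $\Sigma$ is finite. Let $\iota(x)$ be the first index that maximizes $g_i[x]$. Then $\bar e_\iota=\bar\xi$ a.e., and we take $\bar\theta_\iota=1$. We have $\mu\lesssim\bar\xi$, and $\mu$ vanishes unless $g_i[x]\ge g[x]-C\eps$ for some $i\ne\iota(x)$. By dominated convergence, Lemma \ref{basic}(b), the H\"older bound on $p$ and \eqref{ptw},
\begin{equation}\label{unif}
\|\mu\|_1+\|p\|_\infty+\|\tilde u\|_\infty=o(1).
\end{equation}
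This does not use (A5). For $\eps=0$ it shows that the multipliers are unique.

By \eqref{unif}, the function $f=\xi-e_\iota\ge0$ vanishes outside an $o(1)$-neighborhood of $\Sigma=\{x_j\}$. Near $x_j$ it equals $e_{\iota'}$, where $\{\iota(x),\iota'(x)\}=\{1,2\}$. Put $c=g_{\iota y}[\cdot]$ and, near $\Sigma$, $\sigma=g_{\iota'y}[\cdot]-c$. Then $|\sigma|\asymp1$, and $\sigma$ has the sign of $d$ where $d\ne0$. We also have
\begin{equation}\label{f}
\mu\lesssim f\le\bar\xi+C(|p|+\eps),\qquad|d|\lesssim\eps\ \text{ on }\{f>0\}.
\end{equation}
Since $\sum_ig_{iy}[\cdot]\tilde e_i=c\tilde\xi+\sigma f$, equations \eqref{peq} give, uniformly,
\begin{equation}\label{prep}
p=-\cG_c(\sigma f)+O(\eps).
\end{equation}

For the rest of this section we assume that there is an inactive point. Then $\Sigma$ is finite by Lemma \ref{structure}. Fix an open arc $I$ whose closure consists of inactive points, and let
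\[
Z=\{\cG_c\phi:\ \phi\in L^\infty(\Gamma),\ \phi=0\text{ outside }I\}.
\]
By \eqref{unif}, $e=\bar e=0$ on $I$. Hence Lemma \ref{basic}(a) gives
\begin{equation}\label{mom}
\Big|\int_\Gamma\sigma fz\Big|\le C_z\,\eps\qquad\text{for every }z\in Z .
\end{equation}

Put $\omega=|t|$ near the crossing tangencies and $\omega=1$ near the other points of $\Sigma$. By a \emph{local solution} at $x_j$ we mean an $H^1$-solution of $\cA z=0$, $Bz+cz=0$ in a neighborhood of $x_j$ in $\bar\Omega$. If it vanishes at $x_j$, then $|\partial_\nu z|\lesssim|z|\lesssim|t|^{1/2}\sup|z|$, so \eqref{point} holds with $K\asymp\sup|z|$.

\begin{lemma}\label{runge}
(a) Given a local solution at each $x_j$, there is a sequence in $Z$ which converges to it uniformly on a neighborhood of $x_j$, simultaneously for all $j$.

(b) There are $z^j\in Z$ with $z^j(x_j)=1$ and $z^j(x_l)=0$ for $l\neq j$. There is $z^*\in Z$ with $\sigma z^*\ge\omega$ a.e.\ near every tangency.
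\end{lemma}

\begin{proof}
(a) Let $U$ be a union of small coordinate half-discs about the $x_j$. We choose them with disjoint closures, away from $I$, so that $\Omega\setminus\bar U$ is connected and the given solutions define a function $z$ near $\bar U$. Let $F\in L^2(U)$ be orthogonal to $Z$, and solve $\cA w=F$, $Bw+cw=0$. Green's formula gives $w=0$ on $I$, and then $\partial_\nu w=0$ on $I$. By uniqueness in the Cauchy problem and unique continuation, $w=0$ in $\Omega\setminus\bar U$.

Thus $w$ is an admissible test function in the equation for $z$, and $\int_UFz=0$. So $z$ lies in the $L^2(U)$-closure of $Z$. Local estimates give uniform convergence near the $x_j$.

(b) The function $z_+=\cG_c1_I$ is a positive local solution at each $x_j$. By (a), the map $z\mapsto(z(x_j))_j$ on $Z$ has dense range, so it is onto. This gives the $z^j$.

Next we construct a local solution with $z(x_j)=0$ and $z'\neq0$. After rescaling the coordinate half-disc of radius $\rho$ to $\mathbb D_+$, the equations read $\Delta W=O(\rho^2)W$ and $\partial_2W=O(\rho)W$. For small $\rho$, solve them with $W=\re\zeta$ on the circular part of the boundary. Then $W-\re\zeta$ is $O(\rho)$ in $H^1(\mathbb D_+)$, and in $C^{0,1/2}$ for $|\zeta|\le1/2$. Subtracting an $O(\rho)$-multiple of the rescaled $z_+^\sharp$, we arrange that $W(0)=0$. Lemma \ref{local}(a) with $N=1$, applied to $W-\re\zeta$, gives $W'=1+O(\rho)\ne0$.

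We take this solution at each crossing tangency and $z_+$ at each touching tangency, in both cases with the sign that makes $\sigma z\ge0$. At the regular points we take $0$. Approximate as in (a), and restore the exact values on $\Sigma$ by adding small multiples of the $z^j$. By \eqref{point}, the derivatives at the crossing tangencies converge. A large multiple of a sufficiently good approximation is the required $z^*$.
\end{proof}

The next lemma is the key step. Fix small disjoint arcs $V_j$ about the $x_j$, and let $V_T$ be the union of those about the tangencies. Write $f=f_T+f_R$ with $f_T=1_{V_T}f$.

\begin{lemma}\label{moments}
One has
\[
\int_\Gamma\omega f\lesssim\eps,\qquad\sup_{\Gamma\setminus V_T}|\cG_c(\sigma f_T)|\lesssim\eps,\qquad\|f\|_1\lesssim\eps^{1-\frac1{2n}}.
\]
\end{lemma}

\begin{proof}
Put $\eps'=\eps+\|f_R\|_1$. Applying \eqref{mom} to $z^*$ and to the $z^j$, we get
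\begin{equation}\label{m1}
\int_\Gamma\omega f_T+\sum_j\Big|\int_\Gamma\sigma f_Tz^j\Big|\lesssim\eps' .
\end{equation}
For $x\in\Gamma\setminus V_T$, the function $z=\cG_c(\cdot,x)$ is a uniformly bounded local solution at every tangency. Subtract from it $\sum z(x_j)z^j$, the sum being over the tangencies. The remainder vanishes at these points, so it is $O(|t|)$ near them by \eqref{point}. Therefore \eqref{m1} gives $|\cG_c(\sigma f_T)(x)|\lesssim\eps'$. By \eqref{prep} and \eqref{E2}, $\|p\|_{L^2(\Gamma\setminus V_T)}\lesssim\eps'$.

The set $\{f_R>0\}$ has measure $o(1)$. From \eqref{f}, the definition of a regular point and the Cauchy--Schwarz inequality, we obtain $\|f_R\|_1\le C\eps+o(1)\eps'$. Hence $\eps'\lesssim\eps$, which proves the first two estimates.

If $n=\infty$, the third estimate is the first one. Otherwise let $\rho=\eps^{1/(2n)}$. Near each crossing tangency $\bar\xi\lesssim|t|^{2n-2}$. By \eqref{f} and Lemma \ref{basic}(b),
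\[
\|f\|_1\le\frac1\rho\int_\Gamma\omega f+\int_{\{\omega<\rho\}}f\lesssim\frac\eps\rho+\rho^{2n-1}+\rho^{1/2}\big(\eps+\|f\|_1\big).
\]
We absorb the last term and use $\eps/\rho=\rho^{2n-1}$.
\end{proof}

\begin{lemma}\label{up}
Let $0\le s\le1$ and $\delta_s=\|\lambda-\bar\lambda\|_{C^{0,s}(\Gamma)}$. Then
\begin{equation}\label{key}
\eps^2+D\lesssim\delta_s\,\eps^{1-\frac{1-s}{2n}}.
\end{equation}
Furthermore $\|\tilde u\|_\infty\lesssim\eps^{3/4}$, and $\|\tilde u\|_\infty\lesssim\eps$ if $\bar\xi>0$ on $\Sigma$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(c) and \eqref{unif}, it suffices for \eqref{key} to bound $|\Pi|$ by its right-hand side. For $s=0$ we have $|\Pi|\lesssim\delta(\eps+\|f\|_1)$, and Lemma \ref{moments} applies.

Let $s>0$. Then $\|b_i\|_{C^{0,s}}\lesssim\delta_s$. Put
\[
z=\cG_cb_\iota+\sum_ja_jz^j,\qquad r_i=b_i-g_{iy}[\cdot]z .
\]
By (A5) we can choose $a_j=O(\delta)$ so that $r_1=r_2$ at every point of $\Sigma$. Outside $I$ we have $Bz=r_\iota$. Near $x_j$,
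\[
|z(t)-z(0)|\lesssim\delta_s|t|^s .
\]
For $s<1$ this follows from \eqref{E1}. For $s=1$ it follows from \eqref{point}, because $|r_\iota-r_1(x_j)|\lesssim\delta_1|t|^{1/2}$. Hence $|r_1-r_2|\lesssim\delta_s\omega^s$. By Lemma \ref{basic}(a) and H\"older's inequality,
\[
|\Pi|\lesssim\delta\eps+\Big|\int_\Gamma f(r_{\iota'}-r_\iota)\Big|\lesssim\delta\eps+\delta_s\|f\|_1^{1-s}\Big(\int_\Gamma\omega f\Big)^s .
\]
Lemma \ref{moments} now gives \eqref{key}.

We turn to the uniform estimate. On $\Gamma\setminus V_T$ we use \eqref{ptw}, \eqref{prep}, Lemma \ref{moments} and \eqref{E1} with $q=4/3$. Since $f$ is bounded,
\[
|\tilde u|\lesssim\eps+\|f_R\|_{4/3}\lesssim\eps+\|f_R\|_1^{3/4}\lesssim\eps^{3/4}.
\]

Let $x_j$ be a tangency. On $\bar V_j$ we have $\bar v=0$, and $\bar\chi>0$ except possibly at $x_j$. If $\hat\chi\ge0$ on $\bar V_j$, then $|\tilde u|\lesssim\eps$ there. Otherwise let $-\eta<0$ be the minimum of $\hat\chi$ on $\bar V_j$. It is attained at some $t_0=o(1)$. The function $d\in C^{1,1/2}$ vanishes in $V_j$ only at $x_j$, and its derivative vanishes there too. So $g[\cdot]=g_2[\cdot]+d^+$ belongs to $C^{1,1/2}(V_j)$. Lemma \ref{basic}(d) then yields
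\[
\hat\chi(t_0+t)\le2\hat\chi(t_0)-\hat\chi(t_0-t)+C(|t|^{3/2}+\eps)\le-\eta+C(|t|^{3/2}+\eps).
\]
Unless $\eta\lesssim\eps$, we conclude that $|v|\gtrsim\eta$ on an arc of length comparable to $\eta^{2/3}$. As $\|v\|_{L^2(V_j)}\lesssim\eps$, this gives $\eta^{8/3}\lesssim\eps^2$. In both cases $|\tilde u|\lesssim\eta+\eps\lesssim\eps^{3/4}$ on $V_j$.

Finally let $\bar\xi>0$ on $\Sigma$. On all the arcs $V_j$ we then have $v=\bar v=0$, so $|\tilde u|\lesssim\eps$. Outside them, \eqref{prep}, \eqref{E2} and Lemma \ref{moments} give $|p|\lesssim\eps+\|f_R\|_1\lesssim\eps$.
\end{proof}

It remains to prove the lower bound.

\begin{lemma}\label{low}
Under the assumptions of Theorem \ref{main}(iii), for every small $\rho>0$ there is a smooth $\lambda$ such that $\|\lambda-\bar\lambda\|_{C^{0,s}(\Gamma)}\asymp\rho^{2n+1-s}$ for all $s\in[0,1]$, and $\|\tilde u\|_2\gtrsim\rho^{2n}$.
\end{lemma}

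\begin{proof}
We use a small chart \eqref{chart} at $x_0$, oriented so that $d$ has the sign of $t$. In it $\bar v=0$, $\bar\xi\asymp t^{2n-2}$ and $|d|\lesssim|t|^{2n+1}$. Let $S=[-2,-1]\cup[3,4]$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $|\varphi|\le1$ and $\varphi(t)=\sign\big(t(g_{2\lambda}-g_{1\lambda})[x_0]\big)$ on $S$. Put
\[
\lambda=\bar\lambda+\delta\varphi(t/\rho),\qquad\delta=K\rho^{2n+1}.
\]
The norms of $\lambda-\bar\lambda$ are as stated. On $\rho S$, feasibility and the mean value theorem give
\[
|G_\iota|\ge G_{\iota'}-G_\iota=-|d|+\sigma_1\sign(t)\,\tilde y+\sigma_2\delta,
\]
with positive functions $\sigma_1,\sigma_2\asymp1$. Fixing $K$ large, we obtain
\begin{equation}\label{force}
-\sign(t)\,\tilde y\ge C^{-1}\delta-C|G_\iota|\ \text{ on }\rho S,\qquad\frac1\rho\int_{\rho S}|G_\iota|\lesssim\rho^{1-2n}D .
\end{equation}

Let $\eta>0$ be a small constant. If $D\ge\eta\delta\rho^{2n-1}$, then \eqref{key} with $s=0$ gives $\eps\gtrsim\rho^{2n}$. Suppose that $D<\eta\delta\rho^{2n-1}$. By \eqref{force}, $\tilde y$ changes sign in $[-2\rho,4\rho]$, so
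\begin{equation}\label{ysmall}
|\tilde y(t)|\lesssim\eps(\rho+|t|)^{1/2}.
\end{equation}
Take a smooth $\phi\not\equiv0$ supported in $S$, with $t\phi(t)\le0$ and $\int\phi=0$. The harmonic function
\[
\Psi(\zeta)=-\frac1\pi\int\log|\zeta-t|\,\phi(t)\,dt
\]
satisfies $-\partial_2\Psi=\phi$, $|\Psi|\lesssim(1+|\zeta|)^{-1}$ and $|\nabla\Psi|\lesssim(1+|\zeta|)^{-2}$. Moreover $\Psi(0)>0$, since the positive mass of $\phi$ is closer to $0$ than the negative mass.

Let $\Phi$ be $\Psi(\zeta/\rho)$ times a fixed radial cut-off function. We have $\Delta\tilde y^\sharp=O(\eps)$ and $-\partial_2\tilde y^\sharp=\gamma_3v+O(|\tilde y|+\delta)$. By \eqref{force}, Green's formula and \eqref{ysmall},
\[
C^{-1}\delta\le\frac1\rho\int\phi(t/\rho)\,\tilde y^\sharp\,dt\le\int\gamma_3\Phi v\,dt+C\eps\rho+C\delta\rho|\log\rho| .
\]
For $|t|\le C^{-1}\rho$ we have $\Phi v\le0$. Elsewhere $\bar\xi\gtrsim\rho^{2n-2}$ and $|v|\le|G_\iota|$. So the last integral is at most $C\rho^{2-2n}D\le C\delta\rho$. It follows that $\delta\lesssim\eps\rho$, and again $\eps\gtrsim\rho^{2n}$. Since $\delta=o(\rho^{2n})$, the lemma is proved.
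\end{proof}

We now choose $R_0$ and then the radius $\delta_0$ of Theorem \ref{main} so small that all the lemmas apply. Lemma \ref{coer}(b) gives the assertion on $\mathcal S_{R_0}(\lambda)$. Part (ii) follows from Lemma \ref{structure}, \eqref{unif} and Lemma \ref{up}. If there is an inactive point, part (i) follows from Lemma \ref{up} with $s=0$, because $2n/(2n+1)\ge2/3$. If there is none, it follows from Lemma \ref{allactive}. Part (iii) is Lemma \ref{low}. This completes the proof of Theorem \ref{main}.

\section{Sharpness of the main result}

In this section we prove Theorem \ref{sharp}. Let $\Omega$ be the unit disc, with $x=e^{it}$ on $\Gamma$. We identify functions on $\Gamma$ with their harmonic extensions. For a small $\gamma>0$ and trigonometric polynomials $k_0,\ell_0$, we take
\[
A=-\Delta,\quad L=h=\alpha=0,\quad\beta=1/\gamma,\quad k=\gamma y-k_0(x),\quad\ell=-\ell_0(x)y .
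\]
The constraints will be affine with $|g_{iy}|\le\gamma$ and $g_{iy}\ge-\gamma/2$. So (A1)--(A3) hold, and a stationary point is the unique solution and satisfies (A4). The following lemma produces stationary points with prescribed zeros.

\begin{lemma}\label{build}
Let $Y,\Theta$ be nonzero real trigonometric polynomials. Let $E,E'\subset\Gamma$ be disjoint measurable sets with $|Y|\lesssim|\Theta|$ on $E$ and $|\Theta|\lesssim|Y|$ on $E'$. For small $\gamma$ there are $k_0,\ell_0$ and harmonic functions with boundary values $\bar y=(1+O(\gamma))Y$ and $\bar\vartheta=(1+O(\gamma))\Theta$ such that
\[
\partial_\nu\bar y+\gamma\bar y-k_0=\bar u,\qquad\partial_\nu\bar\vartheta+\gamma\bar\vartheta=\ell_0-\gamma1_E\bar\xi,
\]
where $\bar u=\gamma(1_{E'}\bar\vartheta-1_E\bar y)$ and $\bar\xi=\bar\vartheta-\bar u/\gamma$.
\end{lemma}

\begin{proof}
Let $X_Y=YL^\infty(\Gamma)$, with norm $\|q/Y\|_\infty$. For $q\in X_Y$, the potential $-\frac1\pi\int_\Gamma\log|x-x'|\,q(x')$ has normal derivative $q$ minus a constant. Consider a zero of $Y$ of order $N$, say $t=0$. In the chart $x=e^{i\zeta}$ we subtract a multiple of $\im\zeta$ and apply Lemma \ref{local}(a). It shows that on $\Gamma$ the potential is a polynomial in $t$ plus $O(|t|^{N+1/2})$, with bounds proportional to the norm of $q$.

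We remove these polynomial parts at all zeros of $Y$ by trigonometric Hermite interpolation. This gives a bounded linear operator $T_Y$ on $X_Y$ such that $\partial_\nu T_Yq-q$ is always a trigonometric polynomial. Define $T_\Theta$ likewise. For small $\gamma$, the contraction principle solves
\[
\bar y=Y+\gamma T_Y(1_{E'}\bar\vartheta-1_E\bar y-\bar y),\qquad\bar\vartheta=\Theta-\gamma T_\Theta\big(\bar\vartheta+1_E(\bar\vartheta+\bar y)\big)
\]
in $X_Y\times X_\Theta$. Taking normal derivatives gives $k_0$ and $\ell_0$.
\end{proof}

\noindent\textbf{Proof of (a).} Take $g_1=0$, $g_2=\gamma y+\lambda$ and
\[
Y=\sin^{2n+1}t,\quad\Theta=(1+2\sin t)\sin^{2n-2}t,\quad E=\{\sin t>0\},\quad E'=\{\sin t<-\tfrac12\}.
\]
The couple $(\bar y,\bar u)$ of Lemma \ref{build} is stationary, with $\bar e_2=1_E\bar\xi$ and $\bar e_1=\bar\xi-\bar e_2$. The points of $E'$ are inactive and $\Sigma=\{0,\pi\}$. Near $\Sigma$ we have $\bar\xi\asymp\sin^{2n-2}t$, and $d=-\gamma\bar y$ changes sign with $|d|\asymp|\sin t|^{2n+1}$. These points are not regular, so by Lemma \ref{structure} they are crossing tangencies of index $n$. Finally $g_{2\lambda}-g_{1\lambda}=1$.\hfill$\Box$

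\medskip
\noindent\textbf{Proof of (b).} Keep the same constraints and the same set $E$, and take
\[
Y=(1+\sin t)\sin t,\qquad\Theta=-\tfrac12\sin t,\qquad E'=\emptyset .
\]
We again get a stationary point. Now $\bar v=0$, $\bar\xi\asymp|\sin t|$ and $\Sigma=\{0,\pi,-\pi/2\}$. Let $\lambda\equiv\delta>0$. By Lemma \ref{allactive}, $\eps\lesssim\delta^{3/4}$.

Near $0$ and $\pi$, the bounded function $f$ is supported in a set of measure $O(\eps)$ by \eqref{f}. Let $f_*$ be the part of $f$ near $-\pi/2$, where $\sigma=\gamma$. By \eqref{prep} and \eqref{E1} with $q=4/3$,
\begin{equation}\label{ex2}
p=-\gamma\,\cG_cf_*+O(\delta^{9/16}).
\end{equation}
Put $y_1=y+\delta/\gamma$. Near $-\pi/2$ we have $f_*\asymp1$ on $\{y_1>0\}$ and $f_*=0$ on $\{y_1<0\}$. Since $\partial_\nu y_1+\gamma y_1+\gamma y_1^+=k_0+\delta+v$, we get
\begin{equation}\label{ex2b}
y_1-\bar y=\cG_{c'}(\delta+v)\qquad\text{with }0\le c'\le\gamma .
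\end{equation}
Thus $y_1\le\bar y+C\delta$, and $\|f_*\|_1\lesssim\delta^{1/2}$. By \eqref{unif} and \eqref{ex2}, $v$ is supported in $\{|\sin t|\le C\delta^{1/2}\}$.

Suppose that $\|\tilde u\|_\infty=o(\delta^{1/2})$ along a sequence. Then $\|v\|_\infty=o(\delta^{1/2})$ and $\|v\|_1=o(\delta)$. So \eqref{ex2b} gives $y_1\ge\bar y+C^{-1}\delta$ near $-\pi/2$, whence $\|f_*\|_1\gtrsim\delta^{1/2}$. By \eqref{ex2} and \eqref{E2}, $p\le-C^{-1}\delta^{1/2}$. Since $\bar\chi(0)=0$, formulas \eqref{proj} and \eqref{ptw} give $\|v\|_\infty\gtrsim\delta^{1/2}$, a contradiction.\hfill$\Box$

\medskip
\noindent\textbf{Proof of (c).} Take $Y=(1-\cos t)^N$, $\Theta=1+2\sin t$, $E=\emptyset$, $E'=\{\Theta<0\}$ and
\[
g_1=0,\qquad g_{2,3}=\pm\tfrac\gamma2(y+\lambda)-2\gamma Y .
\]
For small $\gamma$ we have $\bar G_2,\bar G_3\le-\gamma Y$. So $(\bar y,\bar u)$ is stationary with $\bar e=(\bar\vartheta^+,0,0)$, and $\Sigma=\{0\}$. Fix an arc $I$ with closure in $E'$. Lemmas \ref{coer}, \ref{basic} and \ref{runge}(a) and formula \eqref{unif} do not use (A5), so they apply with $c=0$.

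Local solutions at $0$ are now smooth. By the Cauchy--Kovalevskaya theorem, their boundary Taylor polynomials of degree $N$ are arbitrary. By Lemma \ref{runge}(a) and local regularity, the Taylor polynomials of elements of $Z$ form a dense subspace, hence the whole space. So there is $z\in Z$ with $z=t^N+O(|t|^{N+1})$. Lemma \ref{basic}(a) gives $|\int_\Gamma(e_2-e_3)z|\lesssim\eps$.

For $|t|\le\pi$, a large fixed $K$ and small $\tau>0$, put
\[
\lambda=\tau z\,1_{\{|t|^N\le K\tau\}},\qquad\text{so that }\ \delta\asymp\tau^2\ \text{ and }\ |\lambda-\tau z|\lesssim K^{-1}Y .
\]
Then $|\Pi|=\frac\gamma2|\int_\Gamma(e_2-e_3)\lambda|\lesssim\tau\eps+K^{-1}D$. Lemma \ref{basic}(c) therefore gives
\begin{equation}\label{ex3}
D\lesssim\eps^2+\tau\eps .
\end{equation}

On a fixed arc $V$ about $0$ we have $\bar u=0$ and $\bar e_1\gtrsim1$, so $\|u\|_{L^1(V)}\lesssim D$. Write $\tilde y=\cG_0(1_Vu)+y_2$. Near $0$ the function $y_2$ is smooth, with $N$th derivative $O(\eps)$. The last two constraints give $|y+\lambda|\lesssim Y+|u|$. Hence, for small $r$,
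\[
\int_{-r}^r|y_2+\lambda|\,dt\lesssim r^{2N+1}+D .
\]
The distance in $L^1(-r,r)$ from $t^N$ to the polynomials of lower degree is a positive multiple of $r^{N+1}$. For $r^N\le K\tau$ we thus obtain
\[
\tau r^{N+1}\lesssim r^{2N+1}+D+\eps r^{N+1}+\tau r^{N+2}.
\]
Choose $r^N=\eta\tau$ with a small constant $\eta$, and use \eqref{ex3}. This yields $\tau^{2+1/N}\lesssim\eps^2+\tau\eps$, and so
\[
\eps\gtrsim\tau^{1+1/N}\asymp\delta^{\frac12+\frac1{2N}} .
\]
Since $N\ge2$, the same lower bound holds for $\|\tilde u\|_2=\eps-\delta$. This completes the proof of Theorem \ref{sharp}.\hfill$\Box$

\end{document}
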